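\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\diam}{\mathrm{diam}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Initialization of Riemannian Interior-Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of starting an interior-point method on a Riemannian manifold. Path-following needs a point near the analytic center, and the Euclidean way of finding one relies on linear functions. Hirai, Nieuwboer and Walter asked whether efficient initialization is always possible on manifolds. We prove that it is. Given a $\theta$-self-concordant barrier for a bounded convex domain $D$ in any complete Riemannian manifold, and a point at distance $\delta$ from the boundary, $O(\sqrt\theta\log(\theta\,\diam(D)/\delta))$ Newton steps suffice. The bound involves neither curvature nor dimension, and the previous general guarantee was linear in $\theta$. On Hadamard manifolds we also give an algorithm for the case where no feasible point is known. Our two tools are (1) a frozen gradient that is carried along the trajectory and compared with the true gradient in the local norm, as in the analysis of the Riemannian Langevin Algorithm by Gatmiry and Vempala, and (2) a local-norm bound on the derivative of the geodesic flow.
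\end{abstract}

\section{Introduction}

The interior-point method is one of the main algorithmic tools of convex optimization~\cite{NN94}. Many problems that are not convex in the usual sense, such as operator and tensor scaling or computing centers of positive definite matrices, are convex along the geodesics of a manifold. Hirai, Nieuwboer and Walter~\cite{HNW23} extended self-concordant barriers and path-following to this setting. Their method matches the Euclidean iteration bound once it is given a point near the minimizer of the barrier, the \emph{analytic center}. They left the following question open \cite[Section 1]{HNW23}:
\begin{center}
{\em Can an interior-point method on a manifold always be initialized efficiently?}
\end{center}

In $\R^n$ the answer is classical~\cite{NN94,Ren01}. If $F$ is a barrier with parameter $\theta$ and $p$ is an interior point, then the curve
\begin{equation}\label{eq:aux}
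x(t)=\operatorname*{argmin}_x\ \big(F(x)-t\langle \nabla F(p),x\rangle\big),\qquad 0\le t\le 1,
\end{equation}
joins $p=x(1)$ to the analytic center $x(0)$, and $O(\sqrt\theta)$ Newton steps are enough to halve $t$. If no interior point is known, one translates the constraints until they overlap and then gradually removes the translations. A curved manifold generally has neither linear functions nor translations. This gives two concrete questions:
\begin{enumerate}
\item Starting from an arbitrary interior point, can the analytic center be reached at the Euclidean rate $\sqrt\theta$?
\item Given a barrier and an interior point for each of several constraints, can one efficiently find a central point of their intersection?
\end{enumerate}

We use the definitions of~\cite{HNW23}. Let $\M$ be a complete Riemannian manifold. A \emph{domain} is a nonempty open set $D\subseteq\M$ in which any two points are joined by a minimizing geodesic lying in $D$. A smooth function $F$ on $D$ with positive definite Hessian $H_x=\nabla^2F_x$ defines the local norm $\|u\|_x=H_x(u,u)^{1/2}$, the dual norm $\|\cdot\|_x^*$, and the Newton decrement $\lambda_F(x)=\|dF_x\|_x^*$. We write $|\cdot|$ for the Riemannian norm.

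\begin{definition}[Self-concordant barrier]
Such a function $F$ is \emph{self-concordant} if it tends to infinity at every point of $\partial D$ and
\begin{equation}\label{eq:sc}
|\nabla^3F_x(u,v,w)|\le 2\|u\|_x\|v\|_x\|w\|_x\qquad\text{for all }x\in D,\ u,v,w\in T_x\M .
\end{equation}
For $\theta\ge1$, it is a \emph{$\theta$-barrier} if in addition $\lambda_F^2\le\theta$ on $D$.
\end{definition}

Self-concordance on manifolds was first considered in~\cite{Udr97,JMJ07}. To our knowledge, the only initialization available for a general barrier is the damped Newton method~\cite{JMJ07,HNW23}. It decreases $F$ by a constant in each step, so from a point at distance $\delta$ from the boundary its guarantee is $O(\theta\log(1+\diam(D)/\delta))$ steps. This can dominate the cost of the main stage, particularly since negative curvature forces $\theta$ to grow with the diameter of the domain~\cite{CNW26}. One can replace the linear term in~\eqref{eq:aux} by a Busemann function or a squared distance, but then its third derivative must be compatible with $F$, which is an additional assumption on the manifold and the barrier. Continuation methods~\cite{SK22} and primal-dual methods~\cite{LY22} have also been developed on manifolds, outside the self-concordant framework.

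Our algorithm uses no auxiliary objective. It keeps one covector at the current point and moves it along with the iterate.

\begin{definition}[Transported Newton Algorithm (TNA)]
Let $x_0=p$ and $b_0=dF_p$. While $\lambda_F(x_k)>1/4$, set
\begin{align*}
b_k'&=\Big(1-\frac{1}{8\|b_k\|^*_{x_k}}\Big)b_k, & u_k&=H_{x_k}^{-1}(b_k'-dF_{x_k}),\\
x_{k+1}&=\exp_{x_k}(u_k), & b_{k+1}&=Pb_k',
\end{align*}
where $P$ is parallel transport along the geodesic $s\mapsto\exp_{x_k}(su_k)$, $0\le s\le1$.
\end{definition}

A step costs one Newton system, one exponential map and one parallel transport, and we count it as a Newton step. In $\R^n$, TNA follows the curve~\eqref{eq:aux}. On a curved manifold $b_k$ depends on the whole trajectory, and in general it is not the differential of any function fixed in advance. Our main theorem shows that this does not slow the algorithm down.

\begin{theorem}[General Manifolds]\label{thm:main}
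Let $F$ be a self-concordant function on a domain $D$ in a complete Riemannian manifold, with minimizer $x^*$, and let $p\in D$. Suppose that $\{F\le F(p)\}$ lies within distance $R$ of $x^*$, and put
\[
\Delta=F(p)-F(x^*),\qquad L=\log\big(2+48R\,|dF_p|\big).
\]
Then TNA stays in $D$ and reaches a point with $\lambda_F\le1/4$ in at most $1+20\sqrt{\Delta L}$ steps. If $F$ is a $\theta$-barrier, the number of steps is also at most $1+10\sqrt\theta\,L$.
\end{theorem}

From such a point Newton's method converges quadratically. The first bound improves the $O(\Delta)$ guarantee of damped Newton for self-concordant minimization on manifolds. In $\R^n$, a bound of this type is due to Dvurechensky and Nesterov~\cite{DN24}. The second bound answers the question of~\cite{HNW23}.

\begin{corollary}\label{cor:barrier}
Let $F$ be a $\theta$-barrier for a bounded domain $D$ in a complete Riemannian manifold, and suppose that $D$ contains the ball $B(p,\delta)$. Started at $p$, TNA reaches a point with $\lambda_F\le1/4$ in at most
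\[
1+10\sqrt\theta\,\log\Big(2+\frac{48\,\theta\,\diam(D)}{\delta}\Big)
\]
steps.
\end{corollary}

\begin{remark}\label{rem:tight}
The corollary contains the classical affine-invariant bound in $\R^n$. The order $\sqrt\theta\log(1/\delta)$ cannot be improved by any method whose steps have local norm at most $1$. Both statements are checked in Section~\ref{sec:rate}.
\end{remark}

For the second question we take $\M$ to be a Hadamard manifold, i.e., complete, simply connected and of nonpositive curvature. Now the algorithm has to use geodesics that leave the given domains, and there the barriers give no information about the geometry. Our bound therefore depends on the curvature tensor $\Rm$. Scaling the metric by a constant does not affect self-concordance, so the normalization below is only a choice of units.

\begin{theorem}[Infeasible Start]\label{thm:infeasible}
Let $\M$ be a Hadamard manifold in which $\Rm$ and $\nabla\Rm$ have operator norm at most $1$ on a ball $B(o,\rho)$, with $\rho\ge1$. Let $0<\delta\le1$. For $i=1,\dots,m$, suppose we are given a $\theta_i$-barrier $F_i$ for a domain $D_i\subseteq B(o,\rho)$ and a point $p_i$ with $B(p_i,\delta)\subseteq D_i$. Put $D=\bigcap_iD_i$, $F=\sum_iF_i$ and $\theta=\sum_i\theta_i$. There is an algorithm that takes
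\[
O\Big(\sqrt{\theta+m\rho^6}\,\big(\rho+\log(\theta/\delta)\big)\Big)
\]
Newton steps and either returns $x\in D$ with $\lambda_F(x)\le1/4$, or correctly reports that $D$ contains no ball of radius $\delta$. If $\M$ is a symmetric space, $\rho^6$ can be replaced by $\rho^2$.
\end{theorem}

Here the Newton steps are taken on $\M^m$ or on $\M$, and they use the gradients and Hessians of the barriers and of the squared distance. We know of no earlier complexity bound for an infeasible start from self-concordant barriers on a curved manifold.

\paragraph{Positive definite matrices.}
The space $\mathrm{PD}(n)$ with its affine-invariant metric is a symmetric Hadamard manifold, and its exponential map and parallel transport have closed forms. As an illustration we take the minimum enclosing ball problem studied in~\cite{HNW23}. For $m$ points at pairwise distances at most $R_0$, the barrier has parameter of order $m(1+R_0^2)$, and the damped Newton guarantee for the first stage is of that order too. With TNA the square root of this quantity suffices for the whole computation, up to a logarithm.

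\begin{corollary}\label{cor:ball}
Let $y_1,\dots,y_m\in\mathrm{PD}(n)$, let $R_0=\max_{i,j}d(y_i,y_j)>0$, and let $0<\epsilon<1$. An enclosing ball whose radius is within a factor $1+\epsilon$ of the minimum can be found in
\[
O\Big(\sqrt m\,(1+R_0)\log\frac{m(1+R_0)}{\epsilon}\Big)
\]
Newton steps, including initialization.
\end{corollary}

\subsection{Approach}

The idea of transporting a gradient comes from sampling. In their analysis of the Riemannian Langevin Algorithm, Gatmiry and Vempala~\cite{GV22} must handle a gradient that is frozen at the start of a step and that would be a constant vector in $\R^n$. They carry it along the trajectory, first by parallel transport and then by the derivative of the Brownian flow. They then bound its distance from the true gradient in the local norm, using self-concordance and control of one further derivative of the metric. We apply the parallel transport step to deterministic trajectories.

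The curve~\eqref{eq:aux} can be written as $\nabla F(x(t))=t\nabla F(p)$, so it too involves only a frozen gradient. We keep the equation, discard the linear function, and maintain the invariant
\begin{equation}\label{eq:inv}
\|dF_{x_k}-b_k\|_{x_k}^*\le\frac1{16}.
\end{equation}
The continuous curve behind this is the global Newton path of Smale~\cite{Sma76}. A version of that path with vector transport is used for step-size control on manifolds in~\cite{WS24}.

The complexity bound comes from measuring $b_k$ in two norms. In the local norm, parallel transport is nearly an isometry over one step, which is enough to preserve~\eqref{eq:inv}. Over many steps it may distort the local norm greatly, and holonomy may rotate $b_k$. In the Riemannian norm, however, parallel transport is an exact isometry, so $|b_k|$ decreases by precisely the factors that the algorithm applies. We show that~\eqref{eq:inv} forces $x_k$ to be central once $|b_k|$ is small. At no point is a single curve of exact solutions needed.

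For an infeasible start we keep one point $x_i$ in each $D_i$ and pull the points together with the penalty $\frac t2\sum_i d(x_1,x_i)^2$, a product-space formulation that is standard in $\R^n$~\cite{Pie84}. The difficulty is to keep the penalty self-concordant as $t\to\infty$. For the squared distance to a \emph{fixed} point of a symmetric space this is proved in~\cite{HNW23}. Here both endpoints move, and the Hessian degenerates along the diagonal. We express the third derivative through the derivative of the geodesic flow, that is, through Jacobi fields, and bound these in the local norm of the penalty. The bound on $\nabla\Rm$ plays the role that second-order self-concordance plays in~\cite{GV22}.

\section{Preliminaries}

\subsection{Notation}
We write $\nabla$ for the Levi-Civita connection, $d$ for the distance, and $B(x,r)$ for an open ball. The Hessian $H_x$ is viewed both as a bilinear form and as a map $T_x\M\to T_x^*\M$, and $\nabla^3F(u,v,w)=(\nabla_u\nabla^2F)(v,w)$. Covectors are transported by $(Pb)(Pw)=b(w)$, so $|Pb|=|b|$. On a Hadamard manifold, $\log_x$ is the inverse of $\exp_x$. Our sign convention is $\Rm(u,v)=\nabla_u\nabla_v-\nabla_v\nabla_u-\nabla_{[u,v]}$, and we put
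\[
k(u,v)=-\langle\Rm(u,v)v,u\rangle ,
\]
which is nonnegative in nonpositive curvature. Constants in $O(\cdot)$ and $\lesssim$ are absolute.

By Cauchy--Schwarz, inequality~\eqref{eq:sc} at a point is preserved under sums of convex functions. Likewise, if $dF_i(u)^2\le\theta_i\nabla^2F_i(u,u)$ for each $i$, then the sum satisfies this with $\sum_i\theta_i$.

\subsection{Self-concordance along a geodesic}
The next two lemmas are standard~\cite{NN94,HNW23}. We include the proofs because we will later need that they use~\eqref{eq:sc} only on the geodesic in question. In both, $x\in D$, $u\in T_x\M\setminus\{0\}$, $r=\|u\|_x$, $\gamma(s)=\exp_x(su)$, $\phi=F\circ\gamma$, and $P_s$ is parallel transport along $\gamma$ from $0$ to $s$.

\begin{lemma}\label{lem:dikin}
Let $F$ be self-concordant.
\begin{enumerate}
\item[(a)] If $\gamma([0,s])\subseteq D$, then $\phi'(s)-\phi'(0)\ge sr^2/(1+sr)$.
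\item[(b)] If $r<1$, then $\gamma([0,1])\subseteq D$, and for $s\in[0,1]$ and $w\in T_x\M$,
\[
(1-sr)\|w\|_x\le\|P_sw\|_{\gamma(s)}\le\frac{\|w\|_x}{1-sr}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
While $\gamma$ stays in $D$, inequality~\eqref{eq:sc} gives
\[
\Big|\frac{d}{ds}\|P_sw\|^2_{\gamma(s)}\Big|=|\nabla^3F(\dot\gamma,P_sw,P_sw)|\le2\|\dot\gamma\|_{\gamma(s)}\|P_sw\|_{\gamma(s)}^2 .
\]
Taking $w=u$ shows that $1/\|\dot\gamma\|_{\gamma(s)}$ is $1$-Lipschitz in $s$. Hence $\phi''(s)=\|\dot\gamma\|^2_{\gamma(s)}\ge r^2/(1+sr)^2$, and integrating gives (a). If $r<1$, we also get $\|\dot\gamma\|_{\gamma(s)}\le r/(1-sr)$. Then $\phi$ stays bounded, so $\gamma$ does not reach $\partial D$ by time $1$. Integrating the displayed inequality gives (b).
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $F$ be a $\theta$-barrier. If $\gamma([0,1])\subseteq D$, then
\[
dF_x(u)\le\theta\qquad\text{and}\qquad\|u\|_x\le2\theta+2-dF_x(u).
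\]
Consequently, if $B(x,\delta)\subseteq D$, then $|dF_x|\le\theta/\delta$ and $\|v\|_x\le4\theta|v|/\delta$ for all $v\in T_x\M$.
\end{lemma}
\begin{proof}
We have $(\phi')^2\le\theta\phi''$. If $\phi'(s)>0$, then on $[s,1]$ the function $1/\phi'$ is positive and decreases at rate at least $1/\theta$. Thus $\phi'(s)\le\theta/(1-s)$ for all $s\in[0,1)$. Taking $s=0$ gives the first inequality. Taking $s=1/2$ and using Lemma~\ref{lem:dikin}(a) gives
\[
2\theta-\phi'(0)\ge\frac{r^2}{2+r}\ge r-2 .
\]
For the last claim, apply both inequalities to vectors of length less than $\delta$, with the sign chosen so that $dF_x(u)\ge0$.
\end{proof}

\subsection{Jacobi fields}\label{sec:jacobi}
Let $\M$ be a Hadamard manifold and let $E(x,y)=\frac12d(x,y)^2$, a smooth function on $\M\times\M$. Let $\gamma:[0,1]\to\M$ be the geodesic from $x$ to $y$. If its endpoints move with velocity $U=(u,v)$, the derivative of the geodesic is the Jacobi field $J$ with $J(0)=u$ and $J(1)=v$. Write $J'$ for its covariant derivative along $\gamma$. The index form is
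\[
I(J,K)=\int_0^1\big(\langle J',K'\rangle-\langle\Rm(J,\dot\gamma)\dot\gamma,K\rangle\big)\,ds .
\]
It is symmetric, and $I(J,K)=0$ when $J$ is a Jacobi field and $K$ vanishes at both endpoints. The first and second variation formulas~\cite[Chapter 9]{dC92} give
\begin{equation}\label{eq:variation}
dE(U)=\int_0^1\langle J',\dot\gamma\rangle\,ds,\qquad
\|U\|_E^2:=\nabla^2E(U,U)=I(J,J)=\int_0^1\big(|J'|^2+k(J,\dot\gamma)\big)\,ds .
\end{equation}
In particular $E$ is convex. Since $|\dot\gamma|=d(x,y)$ and $\int_0^1|J'|\,ds\le\|U\|_E$, we have
\begin{equation}\label{eq:jacobibound}
|dE(U)|\le d(x,y)\|U\|_E,\qquad \max_s|J(s)|\le|u|+\|U\|_E .
\end{equation}

\section{The centering error and a transported gradient}

We first bound the distance between the true gradient and a transported covector after one step. For $b=0$ this is the quadratic convergence of Newton's method \cite[Theorem 1.2]{HNW23}. What matters for us is that the bound does not depend on the size of $b$, which in TNA can be of order $\sqrt\theta$.

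\begin{lemma}\label{lem:transport}
Let $F$ be self-concordant, $x\in D$ and $b\in T_x^*\M$, and suppose that $r=\|dF_x-b\|_x^*<1$. Let $u=H_x^{-1}(b-dF_x)$ and $y=\exp_x(u)$. Then $y\in D$ and
\[
\|dF_y-P_1b\|_y^*\le\Big(\frac r{1-r}\Big)^2 .
\]
If $r\le1/4$, then also $F(y)\le F(x)+b(u)$.
\end{lemma}
\begin{proof}
Since $\|u\|_x=r$, Lemma~\ref{lem:dikin}(b) gives $y\in D$. Put $G_s(v,w)=H_{\gamma(s)}(P_sv,P_sw)$. For $w\in T_x\M$, the quantity $(P_sb)(P_sw)$ is constant in $s$, so
\[
\frac d{ds}\big(dF_{\gamma(s)}-P_sb\big)(P_sw)=G_s(u,w).
\]
At $s=0$ the differentiated expression equals $-G_0(u,w)$. Therefore
\[
(dF_y-P_1b)(P_1w)=\int_0^1(G_s-G_0)(u,w)\,ds .
\]
By Lemma~\ref{lem:dikin}(b), the symmetric form $G_s-G_0$ has operator norm at most $(1-sr)^{-2}-1$ with respect to $\|\cdot\|_x$. The integral of this bound over $[0,1]$ is $r/(1-r)$. Hence
\[
|(dF_y-P_1b)(P_1w)|\le\frac{r^2}{1-r}\|w\|_x\le\frac{r^2}{(1-r)^2}\|P_1w\|_y .
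\]
For the second claim, $dF_x(u)=b(u)-r^2$ and $(F\circ\gamma)''\le r^2/(1-r)^2\le2r^2$ on $[0,1]$. Taylor's formula gives $F(y)\le F(x)+dF_x(u)+r^2=F(x)+b(u)$.
\end{proof}

Write $\mu_k=\|b_k\|^*_{x_k}$. The next lemma describes one step of the algorithm.

\begin{lemma}\label{lem:step}
Every iterate of TNA lies in $D$ and satisfies~\eqref{eq:inv}. If the algorithm does not stop at $x_k$, then
\[
\frac3{16}<\mu_k\le\frac54\lambda_F(x_k),\qquad
|b_{k+1}|=\Big(1-\frac1{8\mu_k}\Big)|b_k|,\qquad
F(x_{k+1})\le F(x_k)-\frac{\mu_k}{48}.
\]
\end{lemma}
\begin{proof}
The invariant holds for $k=0$. Suppose it holds for $k$ and $\lambda_F(x_k)>1/4$. The bounds on $\mu_k$ follow from $|\mu_k-\lambda_F(x_k)|\le1/16$. Let $e=dF_{x_k}-b_k$ and $\hat b=b_k/\mu_k$. Then
\[
dF_{x_k}-b_k'=e+\tfrac18\hat b,\qquad\text{so}\qquad\|dF_{x_k}-b_k'\|^*_{x_k}\le\tfrac3{16}.
\]
By Lemma~\ref{lem:transport} with $b=b_k'$, the next iterate lies in $D$ and has error at most $(3/13)^2<1/16$. The formula for $|b_{k+1}|$ holds because parallel transport is a Riemannian isometry.

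Finally, $u_k=-H_{x_k}^{-1}(e+\frac18\hat b)$ gives $\hat b(u_k)\le\frac1{16}-\frac18=-\frac1{16}$. Since $\mu_k>3/16$,
\[
b_k'(u_k)=\big(\mu_k-\tfrac18\big)\hat b(u_k)\le-\frac{\mu_k}{48},
\]
and the second part of Lemma~\ref{lem:transport} completes the proof.
\end{proof}

\section{Rate of convergence}\label{sec:rate}

The error $dF_{x_k}-b_k$ is small in the local norm but may be very large in the Riemannian norm. So a bound on $|b_k|$ does not directly bound $|dF_{x_k}|$. We combine the two norms by testing against the direction of the minimizer.

\begin{lemma}\label{lem:stop}
Let $F$ be self-concordant with minimizer $x^*$. If $\lambda_F(x)>1/4$ and $\|dF_x-b\|_x^*\le1/16$, then $|b|\,d(x,x^*)\ge1/48$.
\end{lemma}
\begin{proof}
Let $s\mapsto\exp_x(sv)$, $s\in[0,1]$, be a minimizing geodesic in $D$ from $x$ to $x^*$, and let $r=\|v\|_x$. Since $dF_{x^*}=0$, we have $dF_x(w)=-\int_0^1H(P_sv,P_sw)\,ds$ for every $w$. If $r\le1/5$, Lemma~\ref{lem:dikin}(b) would give $\lambda_F(x)\le r/(1-r)\le1/4$. Thus $r>1/5$. By Lemma~\ref{lem:dikin}(a),
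\[
\frac{r^2}{1+r}\le-dF_x(v)\le|b|\,d(x,x^*)+\frac r{16}.
\]
Hence $|b|\,d(x,x^*)\ge r\big(\frac r{1+r}-\frac1{16}\big)\ge\frac15\big(\frac16-\frac1{16}\big)=\frac1{48}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the algorithm stops at none of $x_0,\dots,x_K$. By Lemma~\ref{lem:step}, $F(x_K)\le F(p)$, so $d(x_K,x^*)\le R$. Lemmas~\ref{lem:stop} and~\ref{lem:step} give
\[
\frac1{48R}\le|b_K|\le|dF_p|\exp\Big(-\frac18\sum_{k<K}\frac1{\mu_k}\Big).
\]
Together with the decrease of $F$, this yields
\begin{equation}\label{eq:sums}
\sum_{k<K}\frac1{\mu_k}\le8L,\qquad\sum_{k<K}\mu_k\le48\Delta .
\end{equation}
By Cauchy--Schwarz, $K^2\le384\Delta L$, so $K\le20\sqrt{\Delta L}$. If $F$ is a $\theta$-barrier, then $\mu_k\le\frac54\sqrt\theta$, and the first inequality in~\eqref{eq:sums} gives $K\le10\sqrt\theta L$. The number of steps is one more than the largest such $K$.
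\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
The closure of $D$ is compact and $F$ tends to infinity at $\partial D$, so $F$ has a minimizer. Apply Theorem~\ref{thm:main} with $R=\diam(D)$, using $|dF_p|\le\theta/\delta$ from Lemma~\ref{lem:barrier}.
\end{proof}

We now check Remark~\ref{rem:tight}. In $\R^n$ the iterates do not depend on the inner product, so we may analyze them using $H_{x^*}$. By Lemmas~\ref{lem:dikin} and~\ref{lem:barrier}, $D$ then contains $B(x^*,1)$ and lies within distance $2\theta+2$ of $x^*$. If $p=x^*+\pi(z-x^*)$ with $z\in\partial D$ and $0\le\pi<1$, convexity gives $B(p,1-\pi)\subseteq D$. This recovers the bound $O(\sqrt\theta\log\frac{2\theta}{1-\pi})$ of~\cite{NN94}.

For the lower bound, take the $\theta$-barrier $F(x)=-\theta\log(x(1-x))$ on $(0,1)$ and $p=\delta$. A step of local norm at most $1$ multiplies $x$ by at most $1+\theta^{-1/2}$, and $\lambda_F(x)\le1/4$ requires $x\ge1/4$. So at least $\sqrt\theta\log\frac1{4\delta}$ steps are needed.

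\section{Bounding the derivative flow}

\subsection{Overview}
In this section and the next we assume the hypotheses of Theorem~\ref{thm:infeasible}, with $m\ge2$. The case $m=1$ is Corollary~\ref{cor:barrier}. For $X=(x_1,\dots,x_m)$ in the domain $\cD=D_1\times\dots\times D_m$ of $\M^m$, define
\[
\cE(X)=\sum_{i\ge2}E(x_1,x_i),\qquad
W_t(X)=\Lambda E(o,x_1)+t\,\cE(X),\qquad
\Phi_t(X)=\sum_iF_i(x_i)+W_t(X),
\]
and let $\sigma_t=\sqrt{2t\,\cE}$. The term $\Lambda E(o,x_1)$ controls the directions in which all the points move together. The parameter $t$ starts at $t_0$ and increases, while $\Lambda$ stays fixed. For a sufficiently large absolute constant $A$, we choose
\begin{align*}
\text{general case:}&& \Theta&=3\theta+27A^3m\rho^6, & \Lambda&=A\Theta^{2/3}, & t_0&=A\rho^4;\\
\text{symmetric case:}&& \Theta&=3\theta+12Am\rho^2, & \Lambda&=A, & t_0&=A .
\end{align*}
In the general case $\Theta^{1/3}\ge3A\rho^2$. Hence in both cases
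\begin{equation}\label{eq:params}
\max\{\theta,\ \Lambda\rho^2,\ 4mt_0\rho^2\}\le\Theta/3 .
\end{equation}
The result of this section is the following lemma.

\begin{lemma}\label{lem:penalty}
Let $t\ge t_0$, and let $\|\cdot\|_X$ be the local norm of $\Phi_t$.
\begin{enumerate}
\item[(a)] On $\cD$ we have $\|t\,d\cE\|_X^*\le\sigma_t$ and $\lambda_{\Phi_t}^2\le\theta+\Lambda\rho^2+\sigma_t^2$. Along any curve, $\sigma_t$ changes by at most the length of the curve in the local norm.
\item[(b)] $\Phi_t$ satisfies~\eqref{eq:sc} at every point of $\cD$ where $\sigma_t\le4\sqrt\Theta$.
\end{enumerate}
\end{lemma}

\subsection{The third variation}

\begin{lemma}\label{lem:third}
Let $x,y\in B(o,\rho)$ and $\ell=d(x,y)$. Let $U_1,U_2,U_3$ be tangent to $\M\times\M$ at $(x,y)$, with Jacobi fields $J_1,J_2,J_3$. Suppose that $\|U_a\|_E\le e$ and $\max_s|J_a(s)|\le j$ for $a=1,2,3$. Then
\[
|\nabla^3E(U_1,U_2,U_3)|\le4\ell j^2e+\ell^2j^3 .
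\]
If $\M$ is symmetric, then $|\nabla^3E(U_1,U_2,U_3)|\le4je^2$.
\end{lemma}
\begin{proof}
Move $(x,y)$ along the geodesic with velocity $U_1$, with parameter $\tau$, and transport $U_2$ and $U_3$ in parallel. We obtain geodesics $\gamma_\tau$ carrying Jacobi fields $J_2$ and $J_3$. By~\eqref{eq:variation}, $\nabla^3E(U_1,U_2,U_3)$ is the derivative of $I(J_2,J_3)$ at $\tau=0$. At $\tau=0$ we have $\partial_\tau\gamma_\tau=J_1$, and so
\[
\nabla_\tau\dot\gamma=J_1',\qquad
\nabla_\tau J_a'=(\nabla_\tau J_a)'+\Rm(J_1,\dot\gamma)J_a\quad(a=2,3).
\]
Differentiate under the integral sign. The terms containing $\nabla_\tau J_2$ or $\nabla_\tau J_3$ add up to $I(\nabla_\tau J_2,J_3)+I(J_2,\nabla_\tau J_3)$. This is zero, because $J_2,J_3$ are Jacobi fields and $\nabla_\tau J_2,\nabla_\tau J_3$ vanish at the endpoints. Put $T_{abc}=\langle\Rm(J_a,\dot\gamma)J_b,J_c'\rangle$. By the symmetries of $\Rm$, the remaining terms give
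\begin{equation}\label{eq:third}
\nabla^3E(U_1,U_2,U_3)=\int_0^1\Big(T_{123}+T_{132}+T_{231}+T_{321}-\big\langle(\nabla_{J_1}\Rm)(J_2,\dot\gamma)\dot\gamma,J_3\big\rangle\Big)ds .
\end{equation}
The geodesic lies in $B(o,\rho)$. So $|T_{abc}|\le\ell j^2|J_c'|$, and the last term is at most $\ell^2j^3$ in absolute value. Since $\int_0^1|J_c'|\,ds\le e$, the first bound follows.

In a symmetric space, $\nabla\Rm=0$. In a symmetric Hadamard manifold we moreover have $-\langle\Rm(u,v)z,w\rangle=\langle[u,v],[w,z]\rangle$ for a suitable inner product on the isotropy algebra~\cite[Chapter V]{Hel78}. Cauchy--Schwarz then gives
\[
|T_{abc}|\le\sqrt{k(J_a,\dot\gamma)}\sqrt{k(J_b,J_c')}\le j\sqrt{k(J_a,\dot\gamma)}\;|J_c'| .
\]
By~\eqref{eq:variation}, the integral of the right side is at most $je^2$.
\end{proof}

\subsection{Self-concordance of the penalty}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
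Write $\ell_i=d(x_1,x_i)\le2\rho$, so that $\sigma_t^2=t\sum_{i\ge2}\ell_i^2$. For $U=(u_1,\dots,u_m)$, inequality~\eqref{eq:jacobibound} and Cauchy--Schwarz give
\[
|t\,d\cE(U)|\le t\sum_{i\ge2}\ell_i\|(u_1,u_i)\|_E\le\sigma_t\sqrt{t\,\nabla^2\cE(U,U)} .
\]
The function $\Lambda E(o,x_1)$ satisfies the analogous inequality with $\sqrt\Lambda\rho$ in place of $\sigma_t$. This proves the two bounds in (a). The last claim in (a) follows because $d\sigma_t=t\,d\cE/\sigma_t$ wherever $\sigma_t>0$.

For (b), it suffices to prove~\eqref{eq:sc} for $W_t$. Take three vectors $U^a=(u^a_1,\dots,u^a_m)$ with $\nabla^2W_t(U^a,U^a)\le1$. Then $\|(0,u_1^a)\|_E\le\Lambda^{-1/2}$ at $(o,x_1)$. By~\eqref{eq:jacobibound}, the corresponding Jacobi fields are bounded by $\Lambda^{-1/2}$, and in particular $|u_1^a|\le\Lambda^{-1/2}$. For $i\ge2$, put $e_i=\max_a\|(u_1^a,u_i^a)\|_E$. Then
\[
e_i\le t^{-1/2},\qquad t\sum_{i\ge2}e_i^2\le3 ,
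\]
and the three Jacobi fields along the geodesic from $x_1$ to $x_i$ are bounded by $j_i=\Lambda^{-1/2}+e_i$.

In the symmetric case $j_i\le2A^{-1/2}$, and Lemma~\ref{lem:third} gives
\[
|\nabla^3W_t(U^1,U^2,U^3)|\le4\Lambda^{-1/2}+4t\sum_{i\ge2}j_ie_i^2\le28A^{-1/2}.
\]
In the general case it gives
\begin{align*}
|\nabla^3W_t(U^1,U^2,U^3)|
&\lesssim\frac{\rho^2}{\sqrt\Lambda}+t\sum_{i\ge2}\Big(\frac{\ell_ie_i}{\Lambda}+\frac{\ell_i^2}{\Lambda^{3/2}}+\rho^2e_i^3\Big)\\
&\lesssim\frac{\rho^2}{\sqrt\Lambda}+\frac{\sigma_t}{\Lambda}+\frac{\sigma_t^2}{\Lambda^{3/2}}+\frac{\rho^2}{\sqrt t}\ \lesssim\ A^{-1/2},
\end{align*}
where we used $\sigma_t\le4\sqrt\Theta$, $\Lambda=A\Theta^{2/3}\ge A\rho^4$ and $t\ge A\rho^4$. In both cases the bound is at most $2$ when $A$ is large enough.
\end{proof}

\section{Starting from an infeasible point}

\subsection{Following the penalty path}
Put
\[
\delta'=\frac{\delta e^{-2\rho}}{10\Theta^2},\qquad t_1=\frac{16\Theta}{\delta'^2}.
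\]
The algorithm has three stages.
\begin{enumerate}
\item Run TNA on $\Phi_{t_0}$ from $(p_1,\dots,p_m)$, and then take two ordinary Newton steps. Call the result $X$, and set $t=t_0$.
\item If $\sigma_t(X)>2\sqrt\Theta$, report that $D$ is empty. Otherwise, if $t\ge t_1$, go to Stage 3. Otherwise multiply $t$ by $1+1/(16\sqrt\Theta)$, take one Newton step for the new $\Phi_t$, and repeat.
\item If $x_1\in D$, run TNA on $F$ from $x_1$, for at most the number of steps that Corollary~\ref{cor:barrier} gives for diameter $2\rho$ and radius $\delta'/2$. If it stops, return its output. If it does not, or if $x_1\notin D$, report that $D$ contains no ball of radius $\delta$.
\end{enumerate}

\begin{lemma}\label{lem:follow}
Every pair $(X,t)$ examined in Stage 2 satisfies $X\in\cD$, $\lambda_{\Phi_t}(X)\le1/16$ and $\sigma_t(X)\le3\sqrt\Theta$. Moreover, $\Phi_t$ has a minimizer $X^t=\exp_X(U)$ with $\|U\|_X\le1/8$, and $|\sigma_t(X)-\sigma_t(X^t)|\le1/7$.
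\end{lemma}
\begin{proof}
By~\eqref{eq:params}, $\sigma_{t_0}^2\le4mt_0\rho^2\le\Theta/3$ on all of $\cD$. By Lemma~\ref{lem:penalty}, $\Phi_{t_0}$ is therefore a $\Theta$-barrier, and Corollary~\ref{cor:barrier} applies to it. By Lemma~\ref{lem:transport} with $b=0$, the two Newton steps reduce the decrement from at most $1/4$ to at most $1/64$. So the first pair satisfies the three conditions.

Next, consider any $t\ge t_0$, any $X\in\cD$ with $\sigma_t(X)\le3\sqrt\Theta$, and any $U$ with $\|U\|_X\le1/2$. As long as the geodesic $\exp_X(sU)$, $s\in[0,1]$, stays in $\{\sigma_t\le4\sqrt\Theta\}$, the proof of Lemma~\ref{lem:dikin} applies and bounds its local speed by $1$. Then $\sigma_t\le3\sqrt\Theta+1<4\sqrt\Theta$ along it, so it never leaves this region. Hence Lemmas~\ref{lem:dikin} and~\ref{lem:transport} hold for $\Phi_t$ on all such geodesics.

Now suppose that $(X,t)$ satisfies the three conditions, that $\sigma_t(X)\le2\sqrt\Theta$, and that $t$ is increased to $t^+$. The Hessian of $\Phi_t$ increases with $t$, so Lemma~\ref{lem:penalty}(a) gives
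\[
\lambda_{\Phi_{t^+}}(X)\le\frac1{16}+\frac{\sigma_t(X)}{16\sqrt\Theta}\le\frac3{16},
\qquad\text{and also}\qquad
\sigma_{t^+}(X)\le2\sqrt\Theta+\frac1{16}.
\]
After the Newton step, the decrement is at most $(3/13)^2<1/16$. The step has local length at most $3/13$, so $\sigma_{t^+}\le3\sqrt\Theta$ at the new point. The three conditions follow by induction.

Finally, let $\|U\|_X=1/8$. By Lemma~\ref{lem:dikin}(a), the derivative of $\Phi_t(\exp_X(sU))$ at $s=1$ is at least $\frac18(\frac19-\frac1{16})>0$. So the minimum of $\Phi_t\circ\exp_X$ over $\{\|U\|_X\le1/8\}$ is attained in the interior. Since $\exp_X$ is a diffeomorphism and $\Phi_t$ is convex, this gives a global minimizer $X^t$. The geodesic from $X$ to $X^t$ has local length at most $1/7$, which bounds the change in $\sigma_t$.
\end{proof}

\subsection{Reaching the intersection}

\begin{lemma}\label{lem:depth}
Let $(X,t)$ be a pair examined in Stage 2. If $D$ is nonempty, then $\sigma_t(X)\le2\sqrt\Theta$. If $D$ contains a ball of radius $\delta$, then $B(x_i,\delta')\subseteq D_i$ for every $i$.
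\end{lemma}
\begin{proof}
Let $y\in D$. Write $X^t=(z_1,\dots,z_m)$, $v_i=\log_{z_i}y$ and $V=(v_1,\dots,v_m)$. Since $d\Phi_t=0$ at $X^t$ and $W_t$ is convex,
\[
-\sum_idF_i(v_i)=dW_t(V)\le W_t(y,\dots,y)-W_t(X^t)\le\frac{\Lambda\rho^2}2-\frac{\sigma_t(X^t)^2}2 .
\]
Adding $\theta$ and using~\eqref{eq:params}, we get
\begin{equation}\label{eq:gap}
\sum_i\big(\theta_i-dF_i(v_i)\big)+\frac{\sigma_t(X^t)^2}2\le\Theta .
\end{equation}
By Lemma~\ref{lem:barrier}, every term on the left is nonnegative. Thus $\sigma_t(X)\le\sqrt{2\Theta}+1/7\le2\sqrt\Theta$, which is the first claim.

Now suppose $B(y,\delta)\subseteq D$. Fix $i$, and let local norms refer to $F_i$. By~\eqref{eq:gap}, $-dF_i(v_i)\le\Theta$, so Lemma~\ref{lem:barrier} gives $\|v_i\|_{z_i}\le3\Theta$. By Lemma~\ref{lem:dikin}(b), the point $w=\exp_{z_i}(-v_i/(4\Theta))$ lies in $D_i$. Consider the dilation about $w$,
\[
h(z)=\exp_w\big((4\Theta+1)\log_wz\big),
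\]
which maps $z_i$ to $y$. The map $\log_w$ is $1$-Lipschitz. If $\exp_w\xi\in B(o,\rho)$, the geodesic from $w$ to $\exp_w\xi$ stays in this ball, where the curvature is at least $-1$. By the Rauch comparison theorem~\cite[Chapter 10]{dC92}, the differential of $\exp_w$ at $\xi$ then has norm at most $\sinh|\xi|/|\xi|\le e^{2\rho}$.

So the differential of $h$ has norm at most $5\Theta e^{2\rho}$ on $h^{-1}(B(y,\delta))$. Put $\delta_1=\delta e^{-2\rho}/(5\Theta)$. The image of a curve from $z_i$ of length less than $\delta_1$ is therefore too short to leave $B(y,\delta)$. Each $z$ lies on the geodesic from $w$ to $h(z)$, so convexity gives $B(z_i,\delta_1)\subseteq D_i$.

By Lemma~\ref{lem:barrier}, $\|v\|_{z_i}\le4\theta_i|v|/\delta_1$ for all $v$. We have $z_i=\exp_{x_i}(u_i)$ with $\|u_i\|_{x_i}\le1/8$, so Lemma~\ref{lem:dikin}(b) gives
\[
\|v\|_{x_i}\le\frac87\cdot\frac{4\theta_i}{\delta_1}|v|\le\frac{2\Theta}{\delta_1}|v|=\frac{|v|}{\delta'}\qquad(v\in T_{x_i}\M).
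\]
One more application of Lemma~\ref{lem:dikin}(b) shows that $B(x_i,\delta')\subseteq D_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infeasible}]
By Lemma~\ref{lem:depth}, a report in Stage 2 is correct. Suppose $D$ contains a ball of radius $\delta$. When Stage 3 begins,
\[
d(x_1,x_i)\le\frac{\sigma_t(X)}{\sqrt t}\le\frac{2\sqrt\Theta}{\sqrt{t_1}}=\frac{\delta'}2\qquad\text{for all }i .
\]
Hence $B(x_1,\delta'/2)\subseteq D$, again by Lemma~\ref{lem:depth}. Since $F$ is a $\theta$-barrier for $D$, Corollary~\ref{cor:barrier} shows that Stage 3 returns a point. So a report in Stage 3 is also correct.

The domain $\cD$ has diameter at most $2\sqrt m\rho$ and contains the ball of radius $\delta$ about $(p_1,\dots,p_m)$. Stage 1 therefore takes $O(\sqrt\Theta\log(\Theta/\delta))$ steps. Stage 2 takes $O(\sqrt\Theta\log t_1)$ steps, and Stage 3 takes $O(\sqrt\theta\log(\theta\rho/\delta'))$. The total is $O(\sqrt\Theta(\rho+\log(\Theta/\delta)))$. Since $m\le\theta$, we have $\log\Theta=O(\rho+\log\theta)$, and the two choices of $\Theta$ give the two stated bounds.
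\end{proof}

\section{Positive definite matrices}

We use two results of Hirai, Nieuwboer and Walter.
\begin{enumerate}
\item[(i)] \cite[Theorems 1.4 and 1.6]{HNW23} For $y\in\mathrm{PD}(n)$, the function
\[
(x,S)\mapsto-\log\big(S-d(x,y)^2\big)+\tfrac12d(x,y)^2
\]
is self-concordant on $\{S>d(x,y)^2\}$, and its squared decrement is at most $1+d(x,y)^2$.
\item[(ii)] \cite[Theorem 1.3]{HNW23} Let $F$ be a $\theta$-barrier for a bounded domain. Let $f$ be a smooth convex function with a closed convex extension, such that $tf+F$ satisfies~\eqref{eq:sc} for all $t\ge0$. From a point $x$ with $\lambda_F(x)\le1/8$, one can minimize $f$ to additive error $\eta$ in $O(\sqrt\theta\log(2+\theta\|df\|_x^*/\eta))$ Newton steps.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
We minimize $f=S$ over
\[
D=\{(x,S)\in\mathrm{PD}(n)\times\R:\ d(x,y_i)^2<S<2R_0^2\text{ for all }i\}.
\]
Let $F$ be the sum of $-\log(2R_0^2-S)$ and the functions in (i) for $y_1,\dots,y_m$. It is a $\theta$-barrier for $D$ with $\theta=1+m(1+2R_0^2)$.

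Give the factor $\R$ the metric $dS^2/R_0^2$, which does not change the connection. Then $\diam(D)\le4R_0$. Let $p=(y_1,\frac32R_0^2)$. On $B(p,R_0/10)$ we have $d(x,y_i)^2\le1.21R_0^2$ and $1.4R_0^2\le S\le1.6R_0^2$, so this ball lies in $D$. By Corollary~\ref{cor:barrier}, TNA followed by one Newton step reaches $\lambda_F\le1/9$ in $O(\sqrt\theta\log\theta)$ steps.

The term $-\log(2R_0^2-S)$ ensures that $\|dS\|^*\le2R_0^2$, and the optimal value of $S$ is at least $R_0^2/4$. Applying (ii) with $\eta=\epsilon R_0^2/4$ completes the proof.
\end{proof}

\section{Discussion}

Two questions remain open.
\begin{enumerate}
\item Corollary~\ref{cor:barrier} measures the starting point by the ratio $\diam(D)/\delta$. In $\R^n$ the freedom to choose the inner product converts this into a bound in terms of the Minkowski function $\pi$. On a curved manifold the connection usually determines the metric up to scale. We do not know whether $O(\sqrt\theta\log\frac{2\theta}{1-\pi})$ steps suffice there for very thin domains.
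\item Along with initialization, \cite{HNW23} asks for a notion of duality, which we do not provide. The pair $(x_k,b_k)$ behaves like a primal-dual pair with proximity measure~\eqref{eq:inv}. It would be interesting to build a long-step primal-dual method on it.
\end{enumerate}

\end{document}
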